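# ADAPTIVE ROUTING FOR LLM JUDGES: LEARNING CASCADES OF ANY DEPTH ON A BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cascade of LLM judges can use each answer to choose the next call. Regret bounds for budgeted routing pay for the logarithm of the number of call plans, which is exponential in the depth of the cascade. We remove this price when the dependence among judges is explained by $r$ unobserved item types. With $J$ judges, $n$ labeled items, and expected budget $B$, we learn a budget-feasible policy whose $F_\beta$ regret against *all* adaptive policies is $\widetilde O(\sqrt{rB(r+\log J)/n})$, for fixed prevalence, context partition, and output alphabet. No identifiability, separation, calibration, or margin condition is needed. For large pools, we prove a lower bound of order $\sqrt{rB\log J/n}$, and a second lower bound on the total number of training calls. The main tool is a simulation theorem: for any pool of noisy judges over $R$ hidden types, one fixed panel of $\widetilde O(Rk)$ judges reproduces the answers to any $k$ adaptively chosen calls. The panel size is polylogarithmic in the inverse error, does not depend on the pool size, and is optimal up to logarithmic factors.

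## 1 INTRODUCTION

Models, prompts, and rubrics combine into large pools of LLM judges, and a deployed system can afford only a few of them on an average item. Recent work studies when to add a judge to a panel (Zhu et al., 2026), when a deeper cascade pays off (Bouchard, 2026), and how to choose calls sequentially (Khalaf et al., 2026; Li et al., 2026). The natural benchmark is the best adaptive policy, which selects every call after seeing the earlier answers and spends more on difficult items. We ask how much labeled data is needed to compete with it.

Our starting point is ReCal-Route (Anonymous, 2027), which learns a router and a post-call decision rule for $F_\beta$ under an expected-cost constraint. Two obstacles separate its theory from the adaptive benchmark. First, its regret bound grows with $\sqrt{\log|\mathcal A|/n}$ for a plan library $\mathcal A$. Even with binary answers, the library of all depth-$k$ plans has $\log|\mathcal A|\ge 2^{k-1}\log(J-k+1)$, and an expected budget places no limit on $k$. Its guarantee also assumes that the recalibration model is aligned with the optimal decisions for every router.

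Second, learning the joint law of the judges is expensive. Even for independent coordinates, accuracy $\varepsilon$ in total variation takes order $J/\varepsilon^2$ items (Guo et al., 2021). For conditionally independent judges, coordinatewise estimation avoids this cost, as in naive Bayes (Ng and Jordan, 2001). But LLM errors are correlated (Kim et al., 2025). Hidden item types are a standard model for such correlation, and their parameters need not be identifiable.

We avoid both obstacles by showing that small fixed panels control all adaptive plans. The closest earlier argument is that of Kwon et al. (2022), who use experimental design to select core actions in latent bandits. Their comparison of moments loses a factor exponential in the horizon $k$, and their sample bound contains $\mathrm{poly}(r,k)^{\min(r,k)}$. They observe only $k$ answers per training episode, so the two sample bounds concern different data. Our comparison uses many disjoint designs and loses only logarithmic factors.

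**Contributions.** **(i) Simulation:** One panel of $\widetilde O(Rk)$ judges simulates every depth-$k$ plan under each of $R$ types, and order $Rk$ judges are necessary. **(ii) Method:** We fit a model to all small panels and optimize it under a cost constraint that certifies feasibility. **(iii) Regret:** We obtain an $n^{-1/2}$ rate, up to logarithms, against policies of unrestricted depth at the full budget. The sample size is linear in $B$ and logarithmic in $J$. **(iv) Lower bounds:** For bounded numbers of types and output values, the rate is minimax optimal on large pools, up to powers of $\log n$. At fixed prevalence, calling every judge on every training item is also nearly optimal in total calls.

## 2 FRAMEWORK

### 2.1 Training data

An item has a label $Y\in\{0,1\}$, a context cell $Z\in[K]$ from a fixed partition, and judge outputs $X=(X_1,\dots,X_J)\in[q]^J$, where $q\ge2$. An output can encode a verdict together with a discrete confidence score. We observe $n$ independent copies of $(Y,Z,X)\sim P$. Judge $j$ has a known cost $c_j\ge1$, so the cheapest call can serve as the unit.

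A *panel* is a set $S\subseteq[J]$. For a law $Q$ on $[q]^J$, write $Q_S$ for the law of $X_S$. Let $\mathcal M_r$ be the mixtures of at most $r$ product laws on $[q]^J$. We use $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and write TV for total variation distance.

### 2.2 Adaptive routing

A *plan* calls distinct judges sequentially. It chooses each call, and when to stop, from earlier answers and private randomness. Its *transcript* records this randomness, the calls, and the answers. We write $\tau$ for the number of calls, and say that the plan has *depth $k$* if $\tau\le k$ always.

A *policy* $g$ observes $Z$, runs a plan, and predicts $\widehat Y\in\{0,1\}$ from $Z$ and the transcript. This includes Boolean cascades and every post-call recalibration rule. Let $C_P(g)$ be its expected cost and $t(g)$ its largest possible cost on an item.

### 2.3 Classification metrics

Put $\rho=P(Y=1)>0$. The objective and the benchmark are

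$$F_{\beta,P}(g)=\frac{(1+\beta^2)\,\mathbb E_P[Y\widehat Y]}{P(\widehat Y=1)+\beta^2\rho},\qquad V_B=\max_{g:\,C_P(g)\le B}F_{\beta,P}(g).\tag{1}$$

For an estimated law, we use its own prevalence and set $0/0=0$. An estimate $\widehat P$ is **$\varepsilon$-accurate at budget $B$** if, for every policy with $\min\{C_P(g),C_{\widehat P}(g)\}\le B$, the laws of $(Y,Z,\text{transcript})$ under $P$ and $\widehat P$ are within $\varepsilon$ in TV.

Unsubscripted $C$ and $c$ denote positive absolute constants that may change between occurrences. The constants $C_\beta,c_\beta$ depend only on $\beta$.

## 3 METHOD

Fix a failure probability $\xi\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, and then a sufficiently large $C_1$, set

$$L=\log(2nrq),\qquad d_n=C_0\{rqL+\log(KJ/\xi)\},\qquad \varepsilon_n=C_1L^3\sqrt{\frac{KBrq\,d_n}{n}}.\tag{2}$$

**Step 1: fitting panels.** Divide the data into strata $s=(z,y)$, of sizes $n_s$. For a panel with $1\le|S|\le n$, put $M=n(r+q|S|)$. Let $\mathcal N_S$ contain the $r$-component mixtures of product laws on $[q]^S$ whose weight vector and coordinate laws are each proportional to a vector with entries in $\{0,\dots,M\}$. Let $\widehat P_{s,S}$ maximize the likelihood over $\mathcal N_S$ in stratum $s$.

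**Step 2: reconciling the fits.** Choose any $Q_s\in\mathcal M_r$ satisfying

$$H^2\big((Q_s)_S,\widehat P_{s,S}\big)\le |S|\,d_n/n_s\qquad\text{for all }1\le|S|\le n.\tag{3}$$

If $n_s=0$ or no solution exists, choose $Q_s$ arbitrarily. Under $\widehat P$, draw $s$ with probability $n_s/n$ and then $X\sim Q_s$.

**Step 3: optimizing with a cost certificate.** With $\varepsilon=\varepsilon_n$, return

$$\widehat g\in\arg\max_g F_{\beta,\widehat P}(g)\quad\text{s.t.}\quad C_{\widehat P}(g)+\varepsilon\,t(g)\le B.\tag{4}$$

The term $\varepsilon t(g)$ protects against rare, expensive branches. Policies are mixtures of finitely many deterministic policies, and the feasible set is compact and contains the no-call policies. Hence the maximum is attained.

## 4 THEORY

**Assumption 1.** *Conditional on each value of $(Z,Y)$, the law of $X$ belongs to $\mathcal M_r$.*

The case $r=1$ is the model of Dawid and Skene (1979) within each cell. Larger $r$ permits shared blind spots and specialist judges. Types are never observed, and they may be arbitrarily rare or similar. Output probabilities may equal zero.

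### 4.1 Regret bound: all adaptive policies

**Theorem 1.** *Suppose Assumption 1 holds. With probability at least $1-\xi$, simultaneously for all $B\ge1$ and $\beta>0$, the estimate $\widehat P$ is $\varepsilon_n$-accurate at budget $B$, the policy $\widehat g$ satisfies $C_P(\widehat g)\le B$, and*

$$V_B-F_{\beta,P}(\widehat g)\le\frac{C(1+\beta^{-2})L^4}{\rho}\sqrt{\frac{KBrq\{rqL+\log(KJ/\xi)\}}{n}}.\tag{5}$$

The proof is in Appendix B. The learner and the benchmark have the same budget, and the bound does not involve the largest cost or any depth limit.

Bound (5) contains a term quadratic in $r$. At fixed accuracy, a different estimator removes it.

**Proposition 1.** *Under Assumption 1, for $B\ge1$ and $\varepsilon\le1/2$, an $\varepsilon$-accurate estimate can be obtained with probability at least $1-\xi$ from $\widetilde O(KrB(q+\log J)\varepsilon^{-5})$ items. Step 3 then gives a feasible policy with regret at most $C_\beta\,\varepsilon\log(1/\varepsilon)/\rho$.*

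Here $\widetilde O$ hides powers of $\log\{KrBq\log(2J)/(\varepsilon\xi)\}$. The proof, in Appendix B.4, adapts the enumeration argument of Ashtiani et al. (2018).

### 4.2 Lower bounds: labels and training calls

**Theorem 2.** *Fix $\beta>0$. Let $q=2$, $c_j=1$, $r\ge2$, $0<\rho\le1/(1+\beta^2)$, $B\ge2\lceil\log_2(r+1)\rceil$, and $J\ge C_\beta B/\rho$. For every learner there is a law with prevalence $\rho$, satisfying Assumption 1, under which the following holds with probability at least $1/2$. The learned policy either violates the budget or has regret at least $c_\beta\min\{1,e^\star\}$, where:*

*(a) if the learner receives $n$ fully observed items,*

$$e^\star=\frac1\rho\sqrt{\frac{KrB\log(\rho J/B)}{n}};$$

*(b) if it receives any number of labeled items and makes at most $N$ adaptively chosen training calls,*

$$e^\star=\sqrt{\frac{KrBJ}{\rho N}}.$$

The proof is in Appendix C. Suppose $q$ and $\xi$ are fixed, $r=O(\log J)$, and $\log(\rho J/B)\asymp\log(KJ)$. Then part (a) matches (5), up to powers of $L$, in each of $n,B,K,r,\rho$, and $\log J$. In this regime and at fixed prevalence, part (b) matches (5) with $N=nJ$. Thus partial observation cannot substantially reduce the worst-case cost of collecting training calls.

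Some restriction on dependence is necessary. Taking $r=2^{\lfloor B/2\rfloor}-1$ in part (a) shows that unrestricted judges require a sample size exponential in $B$.

### 4.3 Population gain over fixed panels

Consider $R$ product laws $P_h=\bigotimes_jW_j(\cdot\mid h)$, $h\in[R]$. The next theorem compares a panel with adaptive plans in the sense of Blackwell (1953) and Le Cam (1964).

**Theorem 3.** *Suppose $W_j(o\mid h)\ge\gamma>0$ for all $j,o,h$. Let $k\ge1$, $\delta\in(0,1/2]$, and $\Lambda=\log\{2Rk/(\gamma\delta)\}$. There is a panel with*

$$|S|\le CR(qk+\gamma^{-1})\Lambda^4\tag{6}$$

*and a randomized simulator that sees only $X_S$ and answers calls online, with the following property. For every $h$ and every depth-$k$ plan, the real and simulated transcripts under $P_h$ are within $\delta$ in TV.*

*Conversely, there is an absolute $\delta_0>0$ such that, for every even $R$ with $2\le R\le2^{k/4}$, some binary pool with $\gamma=1/k$ requires $|S|\ge cRk$ whenever $\delta\le\delta_0$.*

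The upper bound is proved in Appendix A and the converse in Appendix C. The panel depends on neither the plan nor the distribution of types. For bounded $q$ and $\gamma\ge1/k$, the largest possible saving in calls from adaptivity is therefore a factor of $R$, up to logarithms. One panel serves every metric, with only the post-call rule changing.

For comparing two models, we can dispense with both the probability floor and the depth limit.

**Theorem 4.** *Let $P,Q\in\mathcal M_r$ satisfy $H^2(P_S,Q_S)\le\kappa|S|$ for every panel, where $\kappa\ge1/n$. For every plan, its transcript laws under $P$ and $Q$ have TV distance at most*

$$CL^3\sqrt{rq\kappa\,\big(1+\min\{\mathbb E_P\tau,\mathbb E_Q\tau\}\big)}.\tag{7}$$

The proof is in Appendix B.1. This result lets us take a union bound over panels, of which at most $J^m$ have size $m$, in place of a union bound over plans.

## 5 CONCLUSION AND LIMITATIONS

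Under hidden-type dependence, the statistical cost of adaptive routing is governed by the expected budget. The reason is that a small fixed panel can reproduce what any adaptive plan observes.

Our guarantees concern sample size. Steps 1–3 use exhaustive searches, and we claim no polynomial running time or practical constants. We assume finite output alphabets, a known bound on $r$, and a correctly specified mixture. We have not determined whether the $r^2$ term in (5) can be removed while retaining the $n^{-1/2}$ rate.

## A PROOF OF THE UPPER BOUND IN THEOREM 3

A screening panel first locates the hidden type within a cluster on which the remaining output probabilities are comparable. Disjoint blocks of judges then give unbiased estimates of those probabilities. Rejection sampling converts the estimates into answers, in the spirit of a Bernoulli factory (Keane and O'Brien, 1994).

We use a standard volumetric spanner argument (Hazan and Karnin, 2016; Bhaskara et al., 2023).

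**Lemma 1.** *Every finite indexed family in $\mathbb R^d$ has a subfamily $(u_i)$ of size at most $2d$ such that each other member equals $\sum_i\alpha_iu_i$ with $\sum_i\alpha_i^2\le1$.*

*Proof.* Restricting to the span, assume that the family spans $\mathbb R^d$ and has more than $2d$ members. Choose $2d$ members maximizing $\det M$, where $M=\sum_i u_iu_i^\top$. For another member $u$, put $M'=M+uu^\top$. Summing over the $2d+1$ vectors $v$ in $M'$ gives

$$(d+1)\det M'=\sum_v(1-v^\top M'^{-1}v)\det M'=\sum_v\det(M'-vv^\top)\le(2d+1)\det M.$$

Since $\det M'=(1+u^\top M^{-1}u)\det M$, we have $u^\top M^{-1}u\le1$. Take $\alpha_i=u_i^\top M^{-1}u$. □

### A.1 Screening and clustering

Set

$$\lambda=1+\log_2R,\qquad D_0^2=2\log(4R/\delta),\qquad m=\lceil100\lambda^2D_0^2/\gamma\rceil.$$

For each judge–output pair, let $s_{jo}=(\sqrt{W_j(o\mid h)})_{h\in[R]}$. In each of $m$ rounds, apply Lemma 1 to the vectors of the unselected judges, and select every judge occurring in the subfamily. Let $S_0$ be their union, so $|S_0|\le2Rm$. Define the pseudometric

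$$D(h,h')=\Big\{\sum_{j\in S_0}\sum_o\big(s_{jo}(h)-s_{jo}(h')\big)^2\Big\}^{1/2}.$$

For $j\notin S_0$, apply Cauchy–Schwarz to the representation of $s_{jo}$ in each round and sum over rounds. This gives $m|s_{jo}(h)-s_{jo}(h')|^2\le D(h,h')^2$. When $D(h,h')\le2\lambda D_0$, the difference is thus at most $\sqrt\gamma/5$, and

$$\frac12\le\frac{W_j(o\mid h)}{W_j(o\mid h')}\le\frac32\qquad(j\notin S_0,\ o\in[q]).\tag{8}$$

Let $\widehat h$ maximize the likelihood of $X_{S_0}$. Markov's inequality for the square root of the likelihood ratio gives $P_h(\widehat h=h')\le e^{-D(h,h')^2/2}$. Therefore

$$P_h\{D(h,\widehat h)>D_0\}\le\delta/4.\tag{9}$$

Join two types by an edge when their $D$-distance is at most $D_0$, and let $\mathsf B(v,t)$ denote a graph ball. We partition the types into *cores* by ball growing (Awerbuch and Peleg, 1990). At the start of a phase, let $U$ contain all unassigned types. While $U$ is nonempty, choose a center $v\in U$ and the least even $t\ge0$ such that

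$$|\mathsf B(v,t+2)\cap U|\le2|\mathsf B(v,t)\cap U|.$$

Necessarily $t\le2\log_2R$. Make $\mathsf B(v,t)\cap U$ a core and delete $\mathsf B(v,t+2)$ from $U$. The associated *cluster* $\mathcal C$ consists of the core and all its neighbors.

Clusters from one phase are disjoint, because this cluster lies in $\mathsf B(v,t+1)$ and later cores avoid $\mathsf B(v,t+2)$. Each phase assigns at least half of the unassigned types, so there are at most $\lambda$ phases. Hence

$$\sum_{\mathcal C}|\mathcal C|\le\lambda R.\tag{10}$$

Every member of a cluster is within $D$-distance $2\lambda D_0$ of its center. The simulator selects the cluster whose core contains $\widehat h$. By (9), this cluster contains the true type with probability at least $1-\delta/4$.

### A.2 Blocks and acceptance coins

Put

$$T=4k+\lceil8\log(4/\delta)\rceil,\quad A=60\log(4T/\delta),\quad N_0=k+\big\lceil2A\{2qT+\gamma^{-1}\log(4/\delta)\}\big\rceil.$$

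Fix a cluster $\mathcal C$ with center $v$. For $j\notin S_0$, define

$$\omega_j(o)=W_j(o\mid v),\qquad u_{jo}=\big(W_j(o\mid h)/\omega_j(o)\big)_{h\in\mathcal C}.$$

By (8), the entries of $u_{jo}$ lie in $[1/2,3/2]$. The *level* of $(j,o)$ is $\lfloor\log_2(1/\omega_j(o))\rfloor$.

Construct disjoint blocks $1,\dots,N_0$ from the judges outside $S_0$. To form the next block, apply Lemma 1 separately at each level to the vectors of the remaining judges, and take every judge that occurs. Blocks are empty once the pool is exhausted. Each has at most $2|\mathcal C|\{1+\log_2(1/\gamma)\}$ judges. The constructions for different clusters are separate and may overlap.

Let $S$ be the union of $S_0$ and all blocks. Since $q\le1/\gamma$, we have $N_0\le C(qk+\gamma^{-1})\Lambda^2$. Together with (10), this proves (6).

Suppose $j$ belongs neither to $S_0$ nor to blocks $1,\dots,b$ of the fixed cluster. For each $o$, we can write $u_{jo}=\sum\alpha_{io'}u_{io'}$, where $i$ is in block $b$, the pairs $(i,o')$ have the level of $(j,o)$, and $\sum\alpha_{io'}^2\le1$. Consider

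$$V_b=\sum_i\sum_{o'}\alpha_{io'}\frac{\mathbf 1\{X_i=o'\}}{\omega_i(o')}.\tag{11}$$

Under $h\in\mathcal C$, its mean is $u_{jo}(h)$. The summands indexed by $i$ are independent and bounded in absolute value by $2/\omega_j(o)$. Their second moments sum to at most $3/\omega_j(o)$, because different outputs of one judge are disjoint events.

Let $\bar V$ average (11) over $\lceil A/\omega_j(o)\rceil$ such blocks. Its variance is at most $3/A$, and its centered independent summands are bounded by $4/A$. Bernstein's inequality gives

$$P_h\{|\bar V-u_{jo}(h)|>1/2\}\le2e^{-A/30}.$$

Let $\operatorname{clip}$ denote projection onto $[0,1]$. Clipping changes $\bar V/2$ only on this event, and by at most $|\bar V-u_{jo}(h)|/2$. By Cauchy–Schwarz,

$$\big|\mathbb E_h\operatorname{clip}(\bar V/2)-u_{jo}(h)/2\big|\le e^{-A/60}.\tag{12}$$

### A.3 The simulator

The plan may call a judge whose output has already been used to simulate another judge. Returning that output would create false dependence. We prevent this by consuming blocks in reverse order.

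All blocks of the selected cluster start *fresh*. On a call to $j$, proceed as follows.

1. If $j\in S_0$, return $X_j$.
2. If $j$ lies in a block that is not *spent*, mark that block *opened* and return $X_j$.
3. Otherwise, repeat the following trial until it accepts. Draw $o\sim\omega_j$. Mark the $\lceil A/\omega_j(o)\rceil$ highest-numbered fresh blocks as spent and compute $\bar V$ from them. With probability $\operatorname{clip}(\bar V/2)$, accept and return $o$.

If too few fresh blocks remain, answer arbitrarily. Every fresh block precedes every spent block. In case 3, judge $j$ is in a spent block or in no block, so (11) is available for every fresh block.

Fix $h$, and condition on a value of $X_{S_0}$ for which $h$ is in the selected cluster. Consider an ideal simulator with the same bookkeeping, which accepts with probability exactly $u_{jo}(h)/2$ using private coins, and continues if the blocks run out. Each of its trials accepts with probability $1/2$, and the accepted output has law $W_j(\cdot\mid h)$. Outputs returned in case 2 have never been examined before. Its transcript therefore has exactly the real conditional law.

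In the actual simulator, fresh blocks are independent of the past, and a spent block is never read again. By (12), we can couple the two simulators so that each trial causes a first disagreement with probability at most $e^{-A/60}$. Three events can break the coupling.

- The ideal run needs more than $T$ trials. This has probability at most $\mathbb P\{\operatorname{Bin}(T,1/2)<k\}\le e^{-T/8}\le\delta/4$.
- One of the first $T$ trials disagrees. This has probability at most $Te^{-A/60}=\delta/4$.
- The blocks run out during those trials. In each ideal trial, $\zeta=1/\omega_j(o)$ lies in $[1,1/\gamma]$ and has conditional mean $q$. Thus $e^{\gamma\zeta}$ has conditional mean at most $e^{2\gamma q}$. With probability at least $1-\delta/4$, the sum of $\zeta$ over the first $T$ trials is at most $2qT+\gamma^{-1}\log(4/\delta)$. A trial spends at most $2A\zeta$ blocks, and at most $k$ blocks are opened, so $N_0$ blocks then suffice.

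Adding the failure probability in (9) gives total error at most $\delta$. □

## B PROOFS OF THE LEARNING GUARANTEES

### B.1 Proof of Theorem 4

We add noise to obtain a probability floor and undo it with signed weights. Unbiased noise correction is standard (e.g., Natarajan et al., 2013). Noise of order $1/k$ keeps the product of the weights bounded and leaves the panel size in (6) nearly linear in $k$.

**Lemma 2.** *For any $R$ product laws, $k\ge1$, and $\delta\in(0,1/2]$, there is a panel with $|S|\le CRqk\log^4(2Rqk/\delta)$ having the following property. If $f\in[0,1]$ is computed by a depth-$k$ plan using $\tau$ calls, then some function $\psi(X_S)$ satisfies, for every $h$,*

$$|\psi|\le e^2,\qquad|\mathbb E_h\psi-\mathbb E_hf|\le2e^2\delta,\qquad\mathbb E_h\psi^2\le e^4\{P_h(f\ne0)+\mathbb E_h\tau/k+\delta\}.$$

*Proof.* Put $\eta=1/(2k)$. Independently replace each output by a uniform symbol with probability $\eta$. The noisy judges have laws $\widetilde W=(1-\eta)W+\eta/q$. Apply Theorem 3 to them with $\gamma=\eta/q$.

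Let $a=(1+\eta)/(1-\eta)$. Run the plan on the noisy judges, modifying each answer as follows. With probability $1/(1+\eta)$, pass on the answer and record weight $a$. Otherwise, pass on a fresh uniform symbol and record weight $-a$. The expected signed weight of passing $o$ is

$$\frac{\widetilde W_j(o\mid h)-\eta/q}{1-\eta}=W_j(o\mid h).$$

Let $G$ be the resulting value of $f$ times the product of the weights. Summing over the leaves of the plan gives $\mathbb E_hG=\mathbb E_hf$. Also, $|G|\le a^k\le e^2$.

Each answer is replaced at one of the two stages with probability at most $2\eta$, independently of $X$. Coupling with the clean run gives

$$\mathbb P_h(G\ne0)\le P_h(f\ne0)+2\eta\,\mathbb E_h\tau.$$

The modified run is a depth-$k$ plan on the noisy judges. Its simulation produces $G'$, with $|G'|\le e^2$, whose law is within $\delta$ of that of $G$ under each type. It uses only $X_S$ and independent randomness. Let $\psi(X_S)$ be the average of $G'$ over that randomness. The three claims follow, the last by Jensen's inequality. □

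*Proof of Theorem 4.* By symmetry, it suffices to use $b=1+\mathbb E_P\tau$. Apply Lemma 2 to the at most $2r$ components of $P$ and $Q$, with $\delta=1/(2n)$. For $k\le2n$, the resulting panel satisfies

$$H^2(P_S,Q_S)\le\kappa'k,\qquad\kappa'=CrqL^4\kappa\ge1/n.$$

We may assume $b\kappa'\le1$. Choose a power of two $k_*\in[\sqrt{b/\kappa'},2\sqrt{b/\kappa'})$. Then $1\le k_*\le2n$.

Let $f\in[0,1]$ be a function of the transcript. For $k=1,2,4,\dots,k_*$, the function $f_k=f\mathbf 1\{k/2<\tau\le k\}$ can be computed with $\min\{\tau,k\}$ calls, and $P(f_k\ne0)\le2b/k$. Averaging Lemma 2 over components gives $\mathbb E_P\psi^2\le4e^4b/k$.

For $x,y\ge0$, we have $|x-y|\le2\sqrt x\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2$. Consequently,

$$|\mathbb E_Pf_k-\mathbb E_Qf_k|\le2\sqrt{\mathbb E_P\psi^2}\sqrt{\kappa'k}+e^2\kappa'k+4e^2\delta\le C\sqrt{b\kappa'}.\tag{13}$$

The same argument applies to $\mathbf 1\{\tau>k_*\}$, which is determined after $k_*$ calls. Since $P(\tau>k_*)\le b/k_*\le\sqrt{b\kappa'}$, this event has probability at most $C\sqrt{b\kappa'}$ under both laws. The contribution of $\tau=0$ is identical under both laws. Summing (13) over the $O(L)$ values of $k$ proves (7). □

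### B.2 Meeting the full budget

Errors in the probability of a deep branch can cause large errors in expected cost. The next lemma shows that a small modification of the optimal policy always saves enough to cover them.

**Lemma 3.** *If $\widehat P$ is $\varepsilon$-accurate at budget $B$, the policy (4) is feasible under $P$. If also $0<\varepsilon\le1/2$ and $\ell=\lceil\log_2(1/\varepsilon)\rceil$, its regret is at most $20(1+\beta^{-2})\ell\varepsilon/\rho$.*

*Proof.* The realized cost lies in $[0,t(\widehat g)]$, so $C_P(\widehat g)\le C_{\widehat P}(\widehat g)+\varepsilon t(\widehat g)\le B$.

Let $g^\star$ attain $V_B$, and let $T$ be its realized cost under $P$. Set $\Delta=4\ell\varepsilon$ and $t=\min\{x\ge0:P(T>x)\le\Delta\}$. *Capping* a policy at $x$ means stopping and predicting zero before any call that would take its cost above $x$. We construct $\bar g$ that differs from $g^\star$ with probability at most $2\Delta$ and satisfies

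$$t(\bar g)\le t,\qquad C_P(\bar g)\le B-2\varepsilon t.\tag{14}$$

If $t=0$, cap at zero. Otherwise, put $p_i=P(T>it/\ell)$ for $0\le i<\ell$, and $p_\ell=P(T\ge t)$. Since $p_\ell\ge\Delta\ge2^{-\ell}$, some $i<\ell$ has $p_{i+1}\ge p_i/2$. Using an independent coin, cap at $it/\ell$ with probability $\Delta/p_i$, and at $t$ otherwise. The run changes with probability at most $2\Delta$. The expected saving is at least

$$\frac{\Delta}{p_i}\,p_{i+1}\,\frac t\ell\ge2\varepsilon t.$$

This proves (14). By accuracy, $\bar g$ satisfies the constraint in (4).

Consider two laws of $(Y,\widehat Y)$ at TV distance $x$, the first with prevalence $\rho$. Their numerators in (1) differ by at most $(1+\beta^2)x$, as do their denominators. Both ratios lie in $[0,1]$, and the first denominator is at least $\beta^2\rho$. The ratios therefore differ by at most $2(1+\beta^{-2})x/\rho$.

Apply this with $x=2\Delta$ to compare $g^\star$ and $\bar g$. Apply it with $x=\varepsilon$ to each of $\bar g$ and $\widehat g$ to compare $P$ and $\widehat P$. Optimality in (4) and $2\Delta+2\varepsilon\le10\ell\varepsilon$ finish the proof. □

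### B.3 Proof of Theorem 1

Condition on the strata of the training items, and let $P_s$ be the conditional law of $X$ in a stratum with $n_s\ge1$.

**Panel estimation.** For a probability vector $p$ of length $d$, normalizing $(\lceil Mp_i\rceil)_i$ gives a vector at least $e^{-d/M}p$ coordinatewise. Hence $\mathcal N_S$ contains a law at least $e^{-1/n}(P_s)_S$ pointwise. The fitted likelihood is therefore at least $e^{-1}$ times the true likelihood.

For a fixed candidate $Q\in\mathcal N_S$, Markov's inequality for the square root of the likelihood ratio bounds the probability of such a likelihood by

$$\exp\{1/2-n_sH^2(Q,(P_s)_S)/2\}.$$

Moreover, $\log|\mathcal N_S|\le(r+rq|S|)\log(M+1)\le Crq|S|L$. For sufficiently large $C_0$,

$$\mathbb P\big\{H^2(\widehat P_{s,S},(P_s)_S)>|S|d_n/n_s\big\}\le\frac{\xi}{4K}(2J)^{-|S|}.$$

Sum over strata and panels. With probability at least $1-\xi/2$, every $P_s$ satisfies (3). The triangle inequality then gives

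$$H^2((P_s)_S,(Q_s)_S)\le4|S|d_n/n_s.$$

This also holds for $|S|>n$, since $H^2\le2$. Thus Theorem 4 applies in each nonempty stratum with $\kappa=4d_n/n_s$.

**Combining strata.** Let $w_s$ and $\widehat w_s=n_s/n$ be the true and empirical stratum weights, and put $v_s=\min\{w_s,\widehat w_s\}$. By a variance bound and bounded differences, with probability at least $1-\xi/2$,

$$\|w-\widehat w\|_1\le\sqrt{2K/n}+\sqrt{2\log(2/\xi)/n}.\tag{15}$$

Take a policy with cost at most $B$ under either $P$ or $\widehat P$. Let $b_s$ be its expected number of calls in stratum $s$ under that law. Since $c_j\ge1$, we have $\sum_sv_sb_s\le B$. Also, $v_s/\sqrt{n_s}\le\sqrt{v_s/n}$ when $n_s\ge1$, and $v_s=0$ otherwise. The TV distance in the definition of accuracy is therefore at most

$$\|w-\widehat w\|_1+CL^3\sqrt{\frac{rq\,d_n}{n}}\sum_s\sqrt{v_s(1+b_s)}.$$

By Cauchy–Schwarz, the sum is at most $\sqrt{2K(1+B)}$, so the distance is at most $\varepsilon_n$. Neither probability event depends on $B$ or $\beta$.

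Lemma 3 gives feasibility. It also gives (5) when $\varepsilon_n\le1/2$, because $\varepsilon_n\ge n^{-1/2}$ implies $\ell\le CL$. When $\varepsilon_n>1/2$, (5) is trivial. □

### B.4 Proof of Proposition 1

Let $k=\lceil2B/\varepsilon\rceil$. Write $d^{(k)}(P,Q)$ for the largest TV distance between the laws of $(Y,Z,\text{transcript})$ over policies making at most $k$ calls. Coupling the truncated transcripts and applying Markov's inequality shows that $d^{(k)}(P,\widehat P)\le\varepsilon/2$ implies $\varepsilon$-accuracy.

Enumerate the $r^m$ assignments of types to the first $m$ items. Each assignment divides them into at most $2Kr$ stratum–type classes. It defines a candidate from the empirical class weights and the product of the empirical coordinate laws in each class.

Consider the true assignment, with class sizes $m_a$, and put $x=q\log(m+1)+\log(6KrJ/\xi)$. By the method of types and $H^2\le\mathrm{KL}$, with probability at least $1-\xi/3$, every coordinate law in every nonempty class has squared Hellinger error at most $x/m_a$.

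Backward induction bounds the Hellinger affinity of depth-$k$ transcripts within class $a$ below by $(1-x/(2m_a))_+^k$. Their TV distance is thus at most $\sqrt{kx/m_a}$. Combining classes as in Appendix B.3, with another failure probability $\xi/3$, gives a candidate $Q^\star$ with

$$d^{(k)}(P,Q^\star)\le C\sqrt{Krkx/m}.$$

Now use minimum-distance selection (Yatracos, 1985). For each pair of candidates, fix an event attaining their $d^{(k)}$-distance. Choose the candidate whose largest discrepancy from the frequencies of these events, on $n'$ new items, is smallest. Hoeffding's inequality and the triangle inequality give, with failure probability at most $\xi/3$,

$$d^{(k)}(P,\widehat P)\le3d^{(k)}(P,Q^\star)+C\sqrt{\{m\log(2r)+\log(1/\xi)\}/n'}.$$

Take $m=\widetilde O(Krk(q+\log J)/\varepsilon^2)$ and $n'=\widetilde O(m/\varepsilon^2)$, and apply Lemma 3. □

## C LOWER BOUNDS

Call a binary judge a *specialist* on a class of items if it agrees with $Y$ with probability $(1+\theta)/2$ on that class, independently of the other judges, where $\theta\le1/2$. The *advantage* of a rule on the class is

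$$\mathbb P(\widehat Y=1\mid Y=1)-\mathbb P(\widehat Y=1\mid Y=0).$$

We use two elementary bounds.

**Majority bound.** If $k\theta^2\le1/4$, then $k$ specialists give advantage at least $c\theta\sqrt k$. For odd $k$, the derivative of the majority advantage in $\theta$ is

$$k\binom{k-1}{(k-1)/2}\Big(\frac{1-\theta^2}{4}\Big)^{(k-1)/2}\ge c\sqrt k.$$

For even $k$, discard one specialist.

**Information bound.** Suppose all other outputs on the class are independent of $Y$. Each specialist call contributes $\theta\log\{(1+\theta)/(1-\theta)\}\le3\theta^2$ to the KL divergence between the two transcript laws. By Pinsker's inequality, every plan has advantage at most

$$\theta\sqrt{\tfrac32\,\mathbb E[\text{number of specialists called}\mid Y=1]}.\tag{16}$$

### C.1 Converse in Theorem 3

Use types $(a,y)\in[R/2]\times\{0,1\}$. Let $\lceil\log_2(R/2)\rceil\le k/4$ address judges report the bits of $a$, each flipped with probability $1/k$. Give each class $a$ its own $\lfloor k/2\rfloor$ specialists, with $\theta=1/(2\sqrt k)$. They return fair bits on other classes. All output probabilities are at least $1/k$.

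A depth-$k$ plan reads the address and takes the majority of the indicated specialists, guessing if the address is invalid. The address is correct with probability at least $3/4$, and an incorrect address contributes zero advantage. The plan therefore has advantage at least an absolute $c_2>0$ on every class.

A simulator with error at most $\delta_0=c_2/4$ has advantage at least $c_2/2$ on every class. By (16), its panel contains at least $ck$ specialists of each class. These sets are disjoint, so $|S|\ge cRk$. □

### C.2 Proof of Theorem 2

**Construction.** Set $p=1/(1+2\beta^2)$ and $\mu=\rho/(2p)$, so that $\rho/2+\mu\le1$. Draw $Z$ uniformly. Independently, make the item a sure positive with probability $\rho/2$, ambiguous with probability $\mu$, and a sure negative otherwise. An ambiguous item has a uniform type in $[r-1]$ and an independent label $Y\sim\operatorname{Bernoulli}(p)$. The prevalence is $\rho$. There are $A=K(r-1)$ ambiguous context–type classes, each of mass $w=\mu/A$.

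Let $a_0=\lceil\log_2(r+1)\rceil$ deterministic address judges reveal whether the item is a sure positive, a sure negative, or ambiguous of a given type. Put

$$k=\lfloor B/(2\mu)\rfloor\ge2,\qquad M=\lfloor(J-a_0)/k\rfloor.$$

Then $B/(\mu k)\le4$, and $M$ is within $\beta$-dependent constant factors of $\rho J/B$. Form $k$ disjoint groups of $M$ other judges. For each class $a$ and group $i$, independently choose a uniform member $U_{ai}$ as a specialist on class $a$. All other non-address outputs are independent fair bits. Every realization of $U$ satisfies Assumption 1. We will choose $\theta^2\le1/(4k)$.

**Reduction to finding specialists.** Put $F_0=(1+\beta^2)p$. For any policy,

$$F_\beta-F_0=\frac{(1+\beta^2)\{\mathbb E[(Y-p)\widehat Y]-p\beta^2\rho\}}{\mathbb P(\widehat Y=1)+\beta^2\rho}.\tag{17}$$

The sure items contribute at most $(1-p)\rho/2=p\beta^2\rho$ to the expectation, with equality when they are classified correctly. Each ambiguous class contributes $wp(1-p)$ times its advantage.

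An oracle reads the address and, on ambiguous items, takes the majority of the specialists. Its cost is at most $a_0+\mu k\le B$, and its denominator in (17) is at most $C_\beta\rho$. Hence

$$V_B\ge F_0+c_\beta\theta\sqrt k.\tag{18}$$

Let $E$ be the event that the learned policy is feasible. Let $\pi_{ai}$ be the probability that $E$ holds and that this policy calls $U_{ai}$ on a new class-$a$ item. Probabilities include the random choice of $U$. Write $\bar\pi$ for the average of $\pi_{ai}$ over $a$ and $i$. By (16), (17), and Jensen's inequality,

$$\mathbb E[(F_\beta-F_0)_+\mathbf 1_E]\le C_\beta\theta\sqrt{k\bar\pi}.\tag{19}$$

**Bounding the hit probability.** Fix $(a,i)$. Represent each judge of group $i$ by a sequence of bits recording agreement with $Y$ on its successive class-$a$ training items, and one further bit for the test item. In part (a), call all training bits *visible*. In part (b), call only each judge's first $\lfloor\theta^{-2}\rfloor$ training bits visible. *Mark* a judge just before its first nonvisible bit is revealed. Let $\Gamma_{ai}$ be the number of marked judges.

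Rerun training and testing with the specialist's nonvisible bits replaced by fair bits. Let $\sigma$ list the judges in the order in which this second run marks them, followed by the unmarked judges in index order. The runs agree until the specialist is marked. If the real run calls the specialist on the test item, its rank in $\sigma$ is therefore at most $\Gamma_{ai}$.

The order $\sigma$ depends on $U_{ai}$ only through the visible bits. Each biased bit has KL divergence at most $\theta^2$ from a fair bit. Thus the mutual information between $U_{ai}$ and $\sigma$ is at most $I$, where $I=nw\theta^2$ in part (a) and $I=1$ in part (b). For $1\le t<M$, the list form of Fano's inequality and Markov's inequality give

$$\pi_{ai}\le\frac{I+\log2}{\log(M/t)}+\frac{\mathbb E[\Gamma_{ai}\mathbf 1_E]}{t}.\tag{20}$$

On $E$, the expected number of test calls, averaged over classes and groups, is at most $B/(\mu k)\le4$. Part (a) has no training marks. In part (b), each training mark requires at least $\theta^{-2}$ calls to one judge on one class, so their average number is at most $N\theta^2/(Ak)$.

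**Choosing the signal.** Let $\alpha>0$ be small. In part (a), take

$$\theta^2=\min\Big\{\frac1{4k},\frac{\alpha\log M}{nw}\Big\},\qquad t=\sqrt M.$$

Then (20) gives $\bar\pi\le2\alpha+2\log2/\log M+4/\sqrt M$. In part (b), take

$$\theta^2=\min\Big\{\frac1{4k},\frac{\alpha AkM}{N}\Big\},\qquad t=\sqrt\alpha\,M.$$

Then $\bar\pi\le2(1+\log2)/\log(1/\alpha)+\sqrt\alpha+4/(\sqrt\alpha M)$.

Choose $\alpha$ small in terms of $\beta$, and then choose the constant in $J\ge C_\beta B/\rho$ large. In both parts, the right side of (19) is then at most one quarter of the gain in (18). By Markov's inequality, with probability at least $1/2$, the policy is infeasible or misses half of that gain. Since this holds on average over $U$, it holds for some fixed $U$. Substituting the values of $k,M,A$, and $w$ into $\theta\sqrt k$ gives the two stated rates. □
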